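\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\om}{o_{\mathrm{marg}}}

\title{Joint Collective Robustness Certificates:\\ Combining Locality with Output Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collective robustness certificate bounds the number of predictions that a single perturbed input can change. Schuchardt et al.\ proved that their certificate for randomized smoothing is optimal if one knows only each prediction's receptive field and probability. The samples used to estimate these probabilities also show which predictions fail \emph{together}. We determine the optimal certificate given arbitrary overlapping receptive fields and the joint distribution of the outputs. It contains the earlier theorem as a special case and retains locality under edge insertions. With $N$ predictions and $r$ perturbed bits, it can certify at least $N-4r$ predictions where the earlier certificate gives none. Although the joint distribution has exponentially many outcomes, the certificate can be approximated from $\tilde O(\theta^{-r}\log N)$ samples, where $\theta$ is the noise level. At fixed accuracy this is within a factor $O(r)$ of a lower bound that already holds for the earlier certificate. For fixed budget, noise level and accuracy, the computation takes polynomial time.
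\end{abstract}

\section{Introduction}

A node classifier labels all nodes of a graph at once, and small changes to the graph can alter these labels \citep{zugner18}. Empirical defenses say nothing about attacks that have not been tried. One therefore wants a \emph{collective certificate}: a proven lower bound on the number of predictions that survive any single admissible perturbation.

\citet{schuchardt21} introduced such certificates. They evaluate a single-node certificate on the part of the perturbation inside each receptive field and optimize over the allocation of the budget. Their Theorem~1 concerns randomized smoothing \citep{cohen19,lee19,bojchevski20}. It states that the result cannot be improved from the receptive fields and the probability of each predicted label. They name two limitations: the gain over independent certification vanishes for models without locality, and it vanishes when edges can be inserted.

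Later certificates for smoothed predictions also rely on statistics of individual outputs. This holds for localized smoothing \citep{schuchardt23}, which gives different outputs different noise, and for the segmentation certificate of \citet{fischer21}. It also holds for the node-injection certificate of \citet{lai24}, which builds on message interception \citep{scholten22}. Richer information has been used in related problems. \citet{kumar20} use the distribution of one confidence score, and center smoothing \citep{kumar21} uses the distribution of one distance in output space. \citet{jia22} bound several label probabilities together using the fixed number of predicted labels. Closest in spirit, \citet{chen22} use the complete vote table of an ensemble against data poisoning.

We use the \emph{joint} distribution of the outputs under noise, together with their receptive fields. This constrains an adversary in two new ways. If predictions rarely fail together under noise, a small perturbation cannot make many of them fail. If two predictions always fail together, their failure cannot be caused by a bit that only one of them reads.

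The main obstacle is statistical. A distribution over $N$ labels cannot in general be learned from fewer than exponentially many samples, and there are exponentially many sets of predictions to attack. We show that the certificate depends on the distribution only through a polytope of conditional means. This polytope can be learned from a number of samples logarithmic in $N$, and a short list of candidate sets suffices to search it. The resulting certificate:
\begin{itemize}
\item Is tight given the receptive fields and the joint output distribution, and needs only the \emph{clean} receptive fields when edges are inserted, provided the noise inserts none (Theorem~\ref{thm:tight}, Lemma~\ref{lem:mp}).
\item Can be approximated from nearly the number of samples that per-prediction certification requires, in polynomial time for fixed parameters (Theorems~\ref{thm:alg} and~\ref{thm:lower}).
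\item Can certify all $N$ predictions where locality alone and the joint distribution alone each certify none (Section~\ref{sec:eval}).
\end{itemize}

\section{Preliminaries}

\textbf{Data and models.}
We stack the attribute and adjacency matrices of the clean graph into $x\in\{0,1\}^d$. There are $N$ target predictions and $C\ge2$ classes. A \emph{classifier} $h$ maps each input $z$ to a random tuple $(h_1(z),\dots,h_N(z))$ of score vectors in the simplex $\Delta_C$, taking finitely many values. This includes deterministic models. Majority voting is the case of one-hot scores.

The noise $\phi$ flips bits independently, with probabilities that may depend on the position and value of the bit, as in \citet{bojchevski20}. Bit $i$ is \emph{frozen} if $\phi(x)_i=x_i$ almost surely. All other bits are \emph{noisy}, and for them we assume $\Pr[\phi(x)_i\ne x_i]\in[\theta,1-\theta]$ for some $\theta\in(0,1/2]$. The smoothed scores are $f_n(x')=\E\,h_n(\phi(x'))$.

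\textbf{Collective threat model.}
Fix labels $y_1,\dots,y_N$, usually the clean smoothed predictions. Prediction $n$ is \emph{robust at} $x'$ if $f_{n,y_n}(x')>f_{n,c}(x')$ for all $c\ne y_n$, so ties count for the adversary. Let $\rob(h,x')$ be the number of robust predictions. The adversary picks $x'$ from a nonempty set $\sB$ of inputs within Hamming distance $r$ of $x$. This covers the global budgets, local budgets and limits on controlled nodes of \citet{schuchardt21}.

\textbf{Local predictions.}
Given receptive fields $R_1,\dots,R_N\subseteq\{1,\dots,d\}$, we call $h$ \emph{local} if, for every $n$,
\begin{equation}\label{eq:local}
\E h_n(z)=\E h_n(z')\quad\text{whenever $z_{R_n}=z'_{R_n}$ and $z_i=x_i$ for all frozen $i\in R_n$.}
\end{equation}
Every classifier is local when all fields are global. The usual notion of a receptive field implies \eqref{eq:local}. The exception for frozen bits lets us handle edge insertions. By an $L$-layer message-passing network we mean a model whose output at $n$ is determined by the attributes of the nodes within distance $L$ of $n$ and the incoming edges of the nodes within distance $L-1$.\footnote{Distances are measured along directed paths to $n$ in the input graph. Symmetric degree normalization increases $L$ by one.}

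\begin{lemma}\label{lem:mp}
Suppose the noise never inserts edges. Let $R_n$ consist of the attribute bits of the nodes within distance $L$ of $n$ in the clean graph, and the bits of all potential edges into nodes within clean distance $L-1$. Then every $L$-layer message-passing network is local.
\end{lemma}
The proof is in Appendix~\ref{app:tight}. It follows the interception idea of \citet{scholten22} and \citet{lai24}. The lemma places no restriction on the adversary.

\textbf{Output distributions.}
We partition the targets into \emph{groups} $U$ and write $P_U$ for the law of $(h_n(\phi(x)))_{n\in U}$. Singleton groups give the marginals, and a single group gives the full joint distribution. One forward pass yields a sample from every $P_U$. Our proofs treat groups separately, so each group may also have its own noise, as in localized smoothing.

\section{Compact representation of output distributions}\label{sec:repr}

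Let $P$ be a finitely supported law on $[0,1]^K$ and $\mu$ a positive probability vector on a finite set. Think of $v\sim P$ as the output and of $z\sim\mu$ as the noise on the bits that the adversary will change. The distribution $P$ does not tell us how the two are coupled. The possible tables of conditional means form the polytope
\begin{equation}
\cM(P,\mu)=\Big\{\bar k=\Big(\sum_v k(v|z)\,v\Big)_z\ :\ k\text{ is a Markov kernel with }\sum_z\mu(z)k(\cdot|z)=P\Big\}.
\end{equation}
Such sets are classical in the comparison of experiments \citep{blackwell53}. Our main technical lemma says that few samples represent them, for all $\mu$ at once.

\begin{lemma}\label{lem:sample}
There is an absolute constant $c_0$ such that the following holds for all $\tau,\delta,\alpha\in(0,1]$. Let $\hat P$ be the empirical law of
\[
M\ \ge\ \frac{c_0}{\tau\delta^4}\,\log\frac{2}{\tau\delta}\,\log\frac{2K}{\alpha}
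\]
independent samples from $P$. With probability at least $1-\alpha$, for every $\mu$ whose entries are at least $\tau$, the Hausdorff distance between $\cM(P,\mu)$ and $\cM(\hat P,\mu)$ in the entrywise maximum norm is at most $\delta$.
\end{lemma}
The proof is in Appendix~\ref{app:sample}. A table can have $1/\tau$ rows, each resting on a $\tau$ fraction of the samples, so a direct uniform-convergence argument costs $\tau^{-2}$. We obtain nearly $\tau^{-1}$ by transporting one coupling to another. Hall's condition for $j$ rows has complexity proportional to $j$, but it also tolerates an error proportional to $j$.

\section{Collective certificate}

We first recall the marginal certificate. We then define the joint certificate and show its tightness, before turning to its sample complexity, running time and limitations.

\textbf{Marginal collective certificate.}
Let $p_n=f_{n,y_n}(x)$. The Neyman--Pearson bound inside the receptive field is
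\[
\Lambda_n(x')=\min\big\{\E\psi(\phi(x')_{R_n})\ :\ \psi:\{0,1\}^{R_n}\to[0,1],\ \E\psi(\phi(x)_{R_n})=p_n\big\}.
\]
In our notation, the certificate that \citet{schuchardt21} prove tight is
\begin{equation}
\om=\min_{x'\in\sB}\big|\{n:\Lambda_n(x')>1/2\}\big|.
\end{equation}

\textbf{Joint collective certificate.}
Fix $x'\in\sB$ and a group $U$. Let $I$ be the set of noisy bits in $\bigcup_{n\in U}R_n$ on which $x'$ differs from $x$. Let $\mu$ and $\nu$ be the laws of $\phi(x)_I$ and $\phi(x')_I$. Let $\pi_n$ be the probability that $\phi(x')$ coincides with $x$ on all frozen bits of $R_n$. For edge insertions, this is the probability that the noise deletes all inserted edges in $R_n$.

We describe prediction $n$ by its expected scores $a_n(z)\in\Delta_C$ given $z\in\{0,1\}^I$. The largest possible lead of a class $c\neq y_n$ at $x'$ is then
\begin{equation}\label{eq:margin}
m_{n,c}(a)=1-\pi_n+\pi_n\sum_z\nu(z)\big(a_{n,c}(z)-a_{n,y_n}(z)\big)\ \in[-1,1].
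\end{equation}
For a slack $\eps\ge0$, consider the mixed-integer linear program
\begin{align}
A^\eps_U(x')=\max_{\bar k,a,t}\ &\sum_{n\in U}\sum_{c\ne y_n}t_{n,c}\label{eq:obj}\\
\text{s.t.}\quad&\bar k\in\cM(P_U,\mu),\qquad \|a-\bar k\|_\infty\le\eps,\label{eq:law}\\
&a_n(z)\in\Delta_C\text{ depends only on }z_{I\cap R_n},\label{eq:loc}\\
&m_{n,c}(a)\ge t_{n,c}-1,\qquad \textstyle\sum_{c\ne y_n}t_{n,c}\le1,\qquad t_{n,c}\in\{0,1\}.\label{eq:att}
\end{align}
Constraint \eqref{eq:law} requires one coupling to explain all predictions in the group. Constraint \eqref{eq:loc} imposes each prediction's own receptive field. By \eqref{eq:att}, a prediction is counted only if a rival class catches up with $y_n$. The certificate is
\begin{equation}
o_\eps=N-\max_{x'\in\sB}\sum_UA^\eps_U(x'),\qquad o=o_0.
\end{equation}

\textbf{Tightness for randomized smoothing.}
The value $o$ is the exact worst case given the available information.

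\begin{theorem}\label{thm:tight}
For any receptive fields, partition into groups, laws $P_U$ and threat model $\sB$:
\begin{enumerate}
\item[(i)] Every local classifier $h$ with output laws $P_U$ has $\rob(h,x')\ge o$ for all $x'\in\sB$.
\item[(ii)] Some local classifier with output laws $P_U$ attains equality at some $x'\in\sB$.
\item[(iii)] Merging groups cannot decrease $o$, and $o\ge\om$. For singleton groups, one-hot scores and $C=2$, we have $o=\om$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:tight}. We recover the tightness theorem of \citet{schuchardt21} by taking singleton groups and merging all labels other than $y_n$. By (ii), no certificate that is valid for all local classifiers with the given laws exceeds $o$. On binary data and for the same noise, this includes the variance-based certificate of \citet{schuchardt23}, which extends to non-deterministic classifiers by treating the random seed as an unperturbed input.

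\textbf{Relaxation.}
Sampling requires positive slack, which also has an exact meaning. Let $\sH_\eps$ be the set of local classifiers whose expected scores are, at every input and in every entry, within $\eps$ of those of some classifier with output laws $P_U$.

\begin{proposition}\label{prop:slack}
For all $\eps\ge0$ we have $o_\eps=\min_{h\in\sH_\eps}\min_{x'\in\sB}\rob(h,x')$. For each instance, $o_\eps=o$ for all sufficiently small $\eps>0$.
\end{proposition}

\textbf{Sample and time complexity.}
Let $s\ge1$ be an upper bound on $|I|$ over all groups and all $x'\in\sB$. One can always take $s=r$. Perturbed frozen bits do not count towards $s$. For running times we assume rational inputs and a polynomial-time membership test for $\sB$.

\begin{theorem}\label{thm:alg}
Let $\eps,\alpha\in(0,1]$. There is an algorithm that receives the receptive fields and
\[
M=O\Big(\frac{\theta^{-s}}{\eps^{4}}\,\log\frac{2}{\theta^s\eps}\,\log\frac{NC}{\alpha}\Big)
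\]
independent samples of $h(\phi(x))$, and returns an integer $\hat o$ such that
\[
o_\eps\le\hat o\le o
\]
with probability at least $1-\alpha$. Its running time is $(d+1)^r(NC)^{O(s\log(1/\theta)/\eps^2)}$ times a polynomial in $M$ and the input length.
\end{theorem}
The proof is in Appendix~\ref{app:alg}. The upper bound says that $\hat o$ is a sound certificate. The lower bound says that it is optimal up to a change of $\eps$ in the scores, with no further loss in the count. The number of samples is nearly necessary.

\begin{theorem}\label{thm:lower}
For all $N,r\ge1$, $\theta\in(0,1/2]$ and $\eps\in(0,1/8]$ there is a setting with $s=r$, $C=2$ and one-hot scores in which the following holds for every partition. Any procedure that sees $M$ independent pairs $(\phi(x),h(\phi(x)))$ and achieves $o_\eps\le\hat o\le o$ with probability at least $3/4$ for every $h$ needs
\[
M\ge\frac{3}{64}\,\frac{\theta^{-s}}{\eps^{2}}\log(N+1).
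\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. With singleton groups the bound applies to $\om$. Thus, for fixed $\eps,\theta,\alpha$ and $C$, the worst-case sample cost of the full joint certificate is within a factor $O(s)$ of that of the marginal one. The same appendix shows that a running-time exponent linear in $r$ is unavoidable under the exponential time hypothesis, again already for singleton groups.

For large global budgets one can fix a cap $s$. When $|I|>s$, bound $A^0_U(x')$ by the number of $n\in U$ that the single-node certificates fail to certify. Otherwise use the smaller of this number and the algorithm's bound. The result is sound for every $r$, with the two failure probabilities added, and is never below the marginal certificate.

\textbf{Limitations.}
As in \citet{schuchardt21}, tightness refers to non-deterministic classifiers and to locality of each prediction separately. Knowing that $h$ is deterministic, or knowing its weights, may permit more. We impose locality on the unsmoothed classifier, which is where it originates in a message-passing network. The sample bounds differ in their dependence on $\eps$. The constants and the exponent in Theorem~\ref{thm:alg} are large, and we report no experiments.

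\section{Analytical evaluation}\label{sec:eval}

We quantify the gain for one-hot scores and a single group. Prediction $n$ \emph{errs} if $h_n$ outputs a label other than $y_n$. We write $\kl$ for the relative entropy of Bernoulli distributions.

\textbf{Weakly dependent errors.}
Random variables form a \emph{read-$\lambda$ family} if they are functions of independent variables, each of which is used by at most $\lambda$ of the functions \citep{gavinsky15}. The certificate benefits from such structure without being told about it.

\begin{proposition}\label{prop:weak}
Suppose no $x'\in\sB$ changes a frozen bit, and $\KL(\phi(x')_i\|\phi(x)_i)\le\kappa$ for all $i$ and $x'\in\sB$. Suppose the error indicators under $\phi(x)$ are distributed as a read-$\lambda$ family with means at most $p\in(0,1/2-\eps)$. Then for any receptive fields, including global ones,
\[
o_\eps\ \ge\ N-\frac{\lambda\kappa r}{\kl(1/2-\eps\,\|\,p)}.
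\]
\end{proposition}
The proof is in Appendix~\ref{app:weak}. As an example, take a star whose center has one attribute $z_0$ and whose $N$ leaves have attributes $z_{n,0},z_{n,1}$. All clean attributes are $0$, and the noise flips each with probability $1/4$. The adversary may change any $r$ attributes, where $1\le r\le N$. Let $C=2$ and let leaf $n$ err exactly when $z_{n,z_0}=1$.

Every receptive field contains $z_0$, and the marginals are consistent with each leaf copying $z_0$. Hence $\om=0$, and by Theorem~\ref{thm:tight} no certificate based on marginals and fields does better. The errors are independent with mean $1/4$, so Proposition~\ref{prop:weak} applies with $\lambda=1$ and $\kappa=\frac12\log3$. It gives
\[
o\ge N-\frac{\log 3}{\log(4/3)}\,r\ge N-4r,\qquad o_{0.02}\ge N-4.5r.
\]
The true value is $N-r$. A leaf with unperturbed attributes errs with probability $1/4$, and perturbing $z_{n,0}$ alone raises this to $5/8$. For comparison, center smoothing (which certifies a different predictor) bounds the number of changes by a multiple of the radius of a Hamming ball containing at least half of the noisy outputs. That radius is $\Omega(N)$ here.

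\textbf{Strongly dependent errors.}
Locality and dependence can be decisive together when each is useless alone. Take three bits $z_0,z_1,z_2$ with clean value $0$ and flip probability $1/4$. The adversary may change bits $1$ and $2$. Half of the predictions have field $\{0,1\}$ and half have field $\{0,2\}$. Let $C=2$ and let all predictions err exactly when $z_0=1$.

Without the joint law, each prediction might copy its own perturbable bit, so $\om=0$. Without the fields, all predictions might copy $z_1$, so the certificate is again $0$. With both, $o_\eps=N$ for every $\eps<1/12$. Indeed, since all predictions err together, a table $\bar k\in\cM(P,\mu)$ gives them a common error probability $e(z_1,z_2)$ with $\mu$-average $1/4$. Let $b(z_1)$ and $b'(z_2)$ be the error entries of $a$ for a prediction from each half, omitting arguments outside $I$. By \eqref{eq:law}, for all $z_1,z_1',z_2'$,
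\[
b(z_1)\le e(z_1,z_2')+\eps\le b'(z_2')+2\eps\le e(z_1',z_2')+3\eps.
\]
Averaging over $z'\sim\mu$ gives $b\le1/4+3\eps<1/2$. The same holds for $b'$.

\section{Conclusion}

The collective certificate of \citet{schuchardt21} is optimal for marginal information, but the samples behind it contain more. We determined the optimal certificate for receptive fields together with the joint output distribution. It applies to edge insertions and to models without locality, and it can raise the number of certified predictions from $0$ to $N$. At fixed accuracy, its worst-case sample cost is nearly that of the marginal certificate. Finding relaxations that keep these gains at the scale of trained models remains open.

\appendix

\section{Tightness for randomized smoothing}\label{app:tight}

\subsection{Locality under edge insertions}
\begin{proof}[Proof of Lemma~\ref{lem:mp}]
Let $z,z'$ be as in \eqref{eq:local}. Non-edges of $x$ are frozen, so every edge of $z$ in $R_n$ is a clean edge. We show by induction on $\ell\le L$ that the sets of nodes within distance $\ell$ of $n$ are the same in $z$ and $z'$ and lie within clean distance $\ell$. This is clear for $\ell=0$. If it holds for some $\ell<L$, all potential edges into these nodes lie in $R_n$. Their bits agree in $z$ and $z'$, and those present are clean edges, which gives the claim for $\ell+1$. Hence the network reads the same bits in $z$ and $z'$, all of them in $R_n$.
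\end{proof}

\subsection{Tightness proof}
\begin{proof}[Proof of Proposition~\ref{prop:slack}]
\emph{Soundness.} Let $h\in\sH_\eps$, and let $h'$ have output laws $P_U$ and expected scores within $\eps$ of those of $h$. Fix $x'$ and $U$, put $Z=\phi(x)$, and define
\[
k(v|z)=\Pr\big[(h'_n(Z))_{n\in U}=v\mid Z_I=z\big],\qquad a_n(z)=\E[h_n(Z)\mid Z_I=z].
\]
Then \eqref{eq:law} holds. The frozen bits of $Z$ are clean, so $\E[h_n(Z)\mid Z]$ is a function of $Z_{R_n}$ by \eqref{eq:local}. Since the bits of $Z$ are independent, \eqref{eq:loc} follows.

Condition on the event, of probability $\pi_n$, that $\phi(x')$ coincides with $x$ on the frozen bits of $R_n$. On $R_n$, the vector $\phi(x')$ then has the same law as $Z$ with its bits in $I$ redrawn from $\nu$. By \eqref{eq:local},
\begin{equation}\label{eq:split}
f_n(x')=\pi_n\sum_z\nu(z)a_n(z)+(1-\pi_n)b_n\qquad\text{for some }b_n\in\Delta_C.
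\end{equation}
This is trivially true if $\pi_n=0$. So $f_{n,c}(x')-f_{n,y_n}(x')\le m_{n,c}(a)$, and each non-robust $n\in U$ permits $t_{n,c}=1$ for some $c$. At most $A_U^\eps(x')$ predictions in $U$ are therefore non-robust. Summing over groups gives $\rob(h,x')\ge o_\eps$.

\emph{Attainment.} Take a maximizer $x'$ in the definition of $o_\eps$. For each group take an optimal $(\bar k,a,t)$ and a kernel $k$ realizing $\bar k$. Let $c_n$ be the class with $t_{n,c_n}=1$, or any class other than $y_n$ if there is none. Define two classifiers on inputs $z\in\{0,1\}^d$. The classifier $h'$ draws the outputs of each group from that group's $k(\cdot|z_I)$. The classifier $h$ outputs $a_n(z_I)$. In both, replace output $n$ by the one-hot vector of $c_n$ whenever $z$ differs from $x$ on a frozen bit of $R_n$.

No replacement occurs under $\phi(x)$, so $h'$ has output laws $P_U$. By \eqref{eq:loc}, $h_n$ is a function of $z_{R_n}$. By \eqref{eq:law}, $h\in\sH_\eps$. For $h$, equation \eqref{eq:split} holds with $b_n$ the one-hot vector of $c_n$, so the lead of $c_n$ at $x'$ equals $m_{n,c_n}(a)$. This is nonnegative when $t_{n,c_n}=1$. Hence $\rob(h,x')\le o_\eps$.

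\emph{Small slack.} There are finitely many triples $(U,x',t)$. For each, the set of $\eps\ge0$ for which $t$ extends to a feasible point is closed, by compactness. A triple that is infeasible at $0$ thus stays infeasible for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Part (i) is soundness at $\eps=0$. For (ii), when $\eps=0$ the classifier $h'$ constructed above has the same expected scores as $h$. It is therefore local and satisfies $\rob(h',x')=o$.

For (iii), merging groups shrinks the set of classifiers with the prescribed laws, so $o$ cannot decrease by (i) and (ii). Next, apply the construction to any $x'$ and any feasible point with $\eps=0$. The score $\psi=h_{n,y_n}$ is a function of $z_{R_n}$ with clean mean $p_n$. If $t_{n,c}=1$, its mean under $\phi(x')$ is at most $1/2$. Thus $A_U^0(x')\le|\{n\in U:\Lambda_n(x')\le1/2\}|$, which gives $o\ge\om$.

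In the binary one-hot case with singleton groups, let $x'$ attain $\om$ and let $\psi_n$ attain $\Lambda_n(x')$. The classifier that outputs $y_n$ with probability $\psi_n(z_{R_n})$ is local, has the prescribed marginals, and has $\om$ robust predictions at $x'$. By (i), $o\le\om$.
\end{proof}

\section{Estimating the compact representation}\label{app:sample}

We use the supply--demand form of Hall's theorem \citep{gale57}. In a finite bipartite network with uncapacitated arcs, all supplies can be shipped if every set of sources has total supply at most the total capacity of its neighboring sinks. Step~2 below is Maurey's sampling argument \citep{pisier81}, used as in \citet{schapire98}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put $\eta=\delta/12$ and $\ell=\lceil2\eta^{-2}\log(4/(\eta\tau))\rceil$. Let $\mathcal F$ consist of the functions on $[0,1]^K$ obtained by rounding $v\mapsto\langle u,v\rangle$ towards zero to a multiple of $\eta$, where $u$ is an average of $\ell$ signed standard basis vectors. These functions take values in $[-1,1]$. Let $\mathcal S$ consist of the sets $\{g\ge b\}$ with $g\in\mathcal F$ and $b\in\eta\mathbb Z\cap[-1,1]$. Then $|\mathcal S|\le3(2K)^\ell/\eta$. For large enough $c_0$ the hypothesis gives
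\begin{equation}\label{eq:M}
M\ge\frac{\log(4|\mathcal S|/\alpha)}{\eta^2\tau}.
\end{equation}

\emph{Step 1: unions of threshold sets.} We claim that with probability at least $1-\alpha$, for all $j\ge1$ and every union $W$ of $j$ members of $\mathcal S$,
\begin{equation}\label{eq:union}
(1-\eta)P(W)\le\hat P(W)+j\eta\tau,\qquad(1-\eta)\hat P(W)\le P(W)+j\eta\tau.
\end{equation}
For fixed $W$, the variable $M\hat P(W)$ is binomial, so
\[
\E e^{\pm\eta M\hat P(W)}\le\exp\big(MP(W)(e^{\pm\eta}-1)\big)\le\exp\big(MP(W)(\pm\eta+\eta^2)\big).
\]
By Markov's inequality, each of the events
\[
\hat P(W)<(1-\eta)P(W)-j\eta\tau\qquad\text{and}\qquad\hat P(W)>(1+\eta)P(W)+j\eta\tau
\]
has probability at most $e^{-j\eta^2\tau M}$. Outside these events \eqref{eq:union} holds. By \eqref{eq:M}, the total failure probability is at most
\[
2\sum_{j\ge1}|\mathcal S|^je^{-j\eta^2\tau M}\le2\sum_{j\ge1}(\alpha/4)^j\le\alpha.
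\]
Fix a sample satisfying \eqref{eq:union}. Let $(P_1,P_2)$ be $(P,\hat P)$ or $(\hat P,P)$. Take any $\mu$ with entries at least $\tau$ and any kernel $k_1$ with $\sum_z\mu(z)k_1(\cdot|z)=P_1$. It remains to show that $\bar k_1$ is within $\delta$ of $\cM(P_2,\mu)$.

\emph{Step 2: sparsification.} Let $\|u\|_1=1$. Draw $\ell$ independent signed basis vectors with mean $u$, and let $\tilde u$ be their average. For each $v$, Hoeffding's inequality gives
\[
\Pr\big[|\langle\tilde u-u,v\rangle|>\eta\big]\le2e^{-\ell\eta^2/2}\le\eta\tau/2.
\]
Averaging over $v$ and rounding, we find $g\in\mathcal F$ with $|g(v)-\langle u,v\rangle|\le2\eta$ outside a set of $(P_1+P_2)$-mass at most $\eta\tau$. On that set the difference is at most $2$. Therefore
\begin{equation}\label{eq:sparse}
|\E_Qg-\E_Q\langle u,v\rangle|\le4\eta\quad\text{for every law $Q$ with $Q\le P_1/\tau$ or $Q\le P_2/\tau$.}
\end{equation}

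\emph{Step 3: transport.} Given any functions $g_z\in\mathcal F$, we construct a kernel $k_2$ with $\sum_z\mu(z)k_2(\cdot|z)=P_2$ and
\begin{equation}\label{eq:transport}
\E_{k_2(\cdot|z)}g_z\ge\E_{k_1(\cdot|z)}g_z-4\eta\qquad\text{for all }z.
\end{equation}
Create a source $(z,v)$ with supply $(1-\eta)\mu(z)k_1(v|z)$ for each $z$ and each $v$ in the support of $P_1$. Create a sink of capacity $P_2(v')$ for each $v'$ in the support of $P_2$, and an overflow sink of capacity $\eta\tau$ for each $z$. Join $(z,v)$ to the overflow sink of $z$ and to every $v'$ with $g_z(v')\ge g_z(v)$.

Consider a set of sources involving $j$ distinct values of $z$. For each such $z$ let $b_z$ be the least value of $g_z(v)$ among its sources in the set, and put $W=\bigcup_z\{g_z\ge b_z\}$. The supply of the set is at most $(1-\eta)P_1(W)$. Its neighbors have capacity $P_2(W)+j\eta\tau$. By \eqref{eq:union}, all supplies can be shipped.

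Let $k'(v'|z)$ be the flow from the sources $(z,\cdot)$ into $v'$, divided by $\mu(z)$. The overflow of $z$ is at most $\eta\tau\le\eta\mu(z)$, so the missing mass $\gamma_z=1-\sum_{v'}k'(v'|z)$ lies in $[\eta,2\eta]$. The unused capacity $P_2-\sum_z\mu(z)k'(\cdot|z)$ is nonnegative and has total mass $\sum_z\mu(z)\gamma_z$. Let $\rho$ be its normalization and set
\[
k_2(\cdot|z)=k'(\cdot|z)+\gamma_z\rho.
\]
This kernel has mixture $P_2$. The flow extends to a coupling of $k_1(\cdot|z)$ and $k_2(\cdot|z)$ under which $g_z$ decreases with probability at most $2\eta$. Since $|g_z|\le1$, \eqref{eq:transport} follows.

\emph{Step 4: duality.} Let $w=(w_z)_z$ satisfy $\sum_z\|w_z\|_1\le1$, and write $w_z=\|w_z\|_1u_z$ with $\|u_z\|_1=1$. Choose $g_z$ for $u_z$ by Step~2, and then $k_2$ by Step~3. We have $k_i(\cdot|z)\le P_i/\tau$ for $i=1,2$. So \eqref{eq:sparse} and \eqref{eq:transport} give $\langle u_z,\bar k_1(z)-\bar k_2(z)\rangle\le12\eta=\delta$ for all $z$, and hence $\langle w,\bar k_1-\bar k_2\rangle\le\delta$. The set $\cM(P_2,\mu)$ is compact and convex, so the minimax theorem yields
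\[
\min_{\bar k_2\in\cM(P_2,\mu)}\|\bar k_1-\bar k_2\|_\infty=\max_{\|w\|_1\le1}\ \min_{\bar k_2\in\cM(P_2,\mu)}\langle w,\bar k_1-\bar k_2\rangle\le\delta.\qedhere
\]
\end{proof}

\section{Computing the collective certificate}\label{app:alg}

The algorithm lists candidate attacks and tests each with a linear program. Enumerating short approximate descriptions in this way goes back to \citet{lipton03}. Our descriptions come from the following standard multiplicative-weights argument \citep{trevisan09,hardt10}.

\begin{lemma}\label{lem:tilt}
Let $Q,Q_0$ be laws on a finite set with $\KL(Q\|Q_0)\le D$, and let $\delta\in(0,1]$. Let $\mathcal G$ be a family of $[-1,1]$-valued functions closed under negation. There are $T\le4D/\delta^2$ and $g_1,\dots,g_T\in\mathcal G$ such that the law $Q'\propto Q_0\prod_{j\le T}(1+\delta g_j/2)$ satisfies $|\E_Qg-\E_{Q'}g|\le\delta$ for all $g\in\mathcal G$.
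\end{lemma}
\begin{proof}
While some $g$ has $\E_Qg-\E_{Q_j}g>\delta$, put $Q_{j+1}\propto Q_j(1+\delta g/2)$. Using $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$,
\begin{align*}
\KL(Q\|Q_{j+1})-\KL(Q\|Q_j)&=\log\big(1+\tfrac\delta2\E_{Q_j}g\big)-\E_Q\log\big(1+\tfrac\delta2g\big)\\
&\le-\tfrac\delta2(\E_Qg-\E_{Q_j}g)+\tfrac{\delta^2}4<-\tfrac{\delta^2}4.
\end{align*}
Relative entropy is nonnegative, so there are at most $4D/\delta^2$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $\delta=\eps/8$ and $D=s\log(1/\theta)$. Let $\hat A^\gamma_U(x')$ be the value of \eqref{eq:obj} with slack $\gamma$ and with $P_U$ replaced by its empirical law $\hat P_U$. Every $\mu$ that occurs has entries at least $\theta^s$. Apply Lemma~\ref{lem:sample} to each group with $\tau=\theta^s$, $K\le NC$ and failure probability $\alpha/N$. The law enters the program only through \eqref{eq:law}. So with probability at least $1-\alpha$, for all $U$, $x'$ and $\gamma\ge0$,
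\begin{equation}\label{eq:sandwich}
A_U^\gamma(x')\le\hat A_U^{\gamma+\delta}(x'),\qquad\hat A_U^\gamma(x')\le A_U^{\gamma+\delta}(x').
\end{equation}

\emph{Algorithm.} Let $g_{n,c}(v)=v_{n,c}-v_{n,y_n}$. For each $x'\in\sB$ and each group $U$:
\begin{enumerate}
\item List all laws $Q'\propto\hat P_U\prod_{j\le T}(1+\delta g_j/2)$ with $0\le T\le4D/\delta^2$ and $g_j\in\{\pm g_{n,c}:n\in U,\ c\ne y_n\}$.
\item For each $Q'$, put $m'_{n,c}=1-\pi_n+\pi_n\E_{Q'}g_{n,c}$. Let $c_n$ maximize $m'_{n,c}$ over $c\ne y_n$, and let $S=\{n\in U:m'_{n,c_n}\ge-3\delta\}$.
\item Set $t_{n,c_n}=1$ for $n\in S$ and all other entries of $t$ to $0$. Test whether the empirical program with slack $7\delta$ is feasible for this $t$.
\item Let $B_U(x')$ be the largest $|S|$ that passes the test.
\end{enumerate}
Return $\hat o=N-\max_{x'}\sum_UB_U(x')$.

\emph{Correctness.} By construction $B_U(x')\le\hat A_U^{7\delta}(x')$. We show that some candidate with $|S|\ge\hat A_U^\delta(x')$ passes. Let $(\bar k,a,t)$ be optimal for $\hat A_U^\delta(x')$, let $k$ realize $\bar k$, and put $Q=\sum_z\nu(z)k(\cdot|z)$. From $\nu\le\theta^{-s}\mu$ we get $Q\le\theta^{-s}\hat P_U$, so $\KL(Q\|\hat P_U)\le D$. By Lemma~\ref{lem:tilt}, some listed $Q'$ matches $Q$ within $\delta$ on every $g_{n,c}$. Since $\|a-\bar k\|_\infty\le\delta$, this $Q'$ satisfies
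\[
|m_{n,c}(a)-m'_{n,c}|\le3\delta\qquad\text{for all }n\in U,\ c\ne y_n.
\]
Its set $S$ thus contains every prediction counted by $t$, and $m_{n,c_n}(a)\ge-6\delta$ for $n\in S$.

Define $a'_n(z)=(1-6\delta)a_n(z)+6\delta\,e_{c_n}$, where $e_{c_n}$ is the one-hot vector of $c_n$. This table satisfies \eqref{eq:loc} and $\|a'-\bar k\|_\infty\le7\delta$. By \eqref{eq:margin},
\[
m_{n,c_n}(a')=(1-6\delta)m_{n,c_n}(a)+6\delta\ge0\qquad\text{for }n\in S.
\]
So $S$ passes. Together with \eqref{eq:sandwich},
\[
A_U^0(x')\le\hat A_U^\delta(x')\le B_U(x')\le\hat A_U^{7\delta}(x')\le A_U^{\eps}(x').
\]
Summing over $U$ and maximizing over $x'$ gives $o_\eps\le\hat o\le o$.

\emph{Running time.} There are at most $(d+1)^r$ inputs $x'$ and at most $N$ groups. Each pair has at most $(2NC+1)^{4D/\delta^2}$ candidates. With $t$ fixed, each test is a linear program in $(k,a)$ with $O(2^s(M+NC))$ variables and constraints. As $2^s\le\theta^{-s}$, the stated bound follows.
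\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Samples}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x$ consist of $r$ ones, thought of as edges. The noise deletes each one with probability $\theta$ and never flips a zero. Let $\sB=\{0,1\}^r$ and let all fields be global. Put $q=1/2-2\eps\in[1/4,1/2)$. The classifier $h^0$ makes no errors unless its input is zero, in which case its predictions err independently with probability $q$. For $1\le j\le N$, the classifier $h^j$ is the same except that prediction $j$ errs with probability $1/2$ on the zero input.

For $h^j$, prediction $j$ is not robust at $x'=0$, so $o\le N-1$. For $h^0$, each prediction has clean error probability $\theta^rq$. Since $\nu\le\theta^{-r}\mu$, the $\nu$-average of its error entry is at most $q$ in any $\bar k\in\cM(P_U,\mu)$. In any feasible $a$ it is thus at most $q+\eps<1/2$. Hence $o_\eps=N$.

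The event $\hat o=N$ therefore has probability at least $3/4$ under $h^0$ and at most $1/4$ under each $h^j$. Let $\Pi_j$ be the law of the $M$ observations under $h^j$, and let $\bar\Pi=\frac1N\sum_{j\ge1}\Pi_j$. The total variation distance between $\bar\Pi$ and $\Pi_0$ is at least $1/2$, so $\chi^2(\bar\Pi\|\Pi_0)\ge1$.

Let $L_j$ be the likelihood ratio of one observation under $h^j$ relative to $h^0$. Under $h^0$ and given the input, the $L_j$ are independent with mean $1$. Thus $\E L_iL_j=1$ for $i\ne j$, and
\[
\E L_j^2=1+\zeta,\qquad\zeta=\theta^r\frac{(2\eps)^2}{q(1-q)}\le\frac{64}{3}\theta^r\eps^2.
\]
It follows that $1\le\chi^2(\bar\Pi\|\Pi_0)=((1+\zeta)^M-1)/N$, so $M\zeta\ge\log(N+1)$.
\end{proof}

\subsection{Running time}
Given a graph on $N$ vertices, use one bit and one prediction per vertex, and let $R_n$ be the closed neighborhood of $n$. Take $x=0$, flip probability $1/4$, the Hamming ball of radius $r$, singleton groups, and binary one-hot outputs with error probability $1/4$. Let $\eps<1/4$.

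If $R_n$ contains a perturbed bit, copying that bit gives error probability $3/4$, so $A^0_{\{n\}}=1$. Otherwise $I=\emptyset$ and $A^\eps_{\{n\}}=0$. Hence $o_\eps=o$, and this value is $0$ exactly when the graph has a dominating set of size at most $r$. Under the exponential time hypothesis, that problem cannot be solved in time $F(r)N^{o(r)}$ for any computable $F$ \citep{chen06}. The same then holds for computing a number in $[o_\eps,o]$, even when the laws $P_U$ are given explicitly.

\section{Weakly dependent errors}\label{app:weak}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Fix $x'$ and a feasible point with kernel $k$. Let $P^E$ and $Q^E$ be the laws of the vector $E$ of error indicators under $\sum_z\mu(z)k(\cdot|z)$ and $\sum_z\nu(z)k(\cdot|z)$. By data processing,
\[
\KL(Q^E\|P^E)\le\KL(\nu\|\mu)\le\kappa r.
\]
All $\pi_n$ equal $1$. If $t_{n,c}=1$, then $\sum_z\nu(z)a_{n,y_n}(z)\le1/2$, so $Q^E[E_n=1]\ge1/2-\eps$.

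By assumption, $P^E$ is the law of $F(\xi)=(F_n(\xi_{J_n}))_n$, where $\xi$ has a product law $\rho$ and each index lies in at most $\lambda$ of the sets $J_n$. Let $\rho'$ have density $Q^E(F(\xi))/P^E(F(\xi))$ with respect to $\rho$. Then $F(\xi)\sim Q^E$ under $\rho'$, and $\KL(\rho'\|\rho)=\KL(Q^E\|P^E)$.

We now use Shearer's argument, as in \citet{gavinsky15}. Put $D_i=\E_{\rho'}\KL(\rho'(\xi_i\mid\xi_{<i})\|\rho_i)$. The chain rule gives $\sum_iD_i=\KL(\rho'\|\rho)$. The chain rule and convexity give $\KL(\rho'_J\|\rho_J)\le\sum_{i\in J}D_i$ for every set $J$. If $S$ is the set of counted predictions, data processing yields
\[
|S|\,\kl(1/2-\eps\|p)\le\sum_{n\in S}\KL(\rho'_{J_n}\|\rho_{J_n})\le\lambda\sum_iD_i\le\lambda\kappa r.\qedhere
\]
\end{proof}

\end{document}
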